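# Does Accumulating Data Save Diffusion Models? An Entropy Law and Collapse to White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training each generative model on all earlier real and synthetic data is a widely accepted remedy for model collapse. It provably works for least squares and for regular maximum likelihood, and short experiments suggest that it works for diffusion. We prove that it fails for two broad classes of diffusion models, even when every model is a global optimum and is sampled exactly. The first class is masked diffusion with a nonlinear regression network and fitted Gaussian output noise. For every real dataset and every schedule of synthetic data, almost surely either the test error is unbounded or the models become Gaussian. If the network is shift-equivariant and has bounded output, the models almost surely converge to white noise, although the first of them can be arbitrarily accurate. The second class is score-based diffusion with linear scores, sampled by the reverse SDE or the probability flow ODE. Here we determine exactly which architectures accumulation stabilizes: the Jordan algebras. Convolutions with a limited receptive field are not among them, and they again end in unbounded error or white noise. The common cause is that slack in the variational training objective turns into entropy of the samples. Accumulation damps this effect by the weights $1/n$, which are not summable.

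## 1 Introduction

A generative model trained on the output of its predecessor degrades over generations (Shumailov et al., 2023; Alemohammad et al., 2023). Gerstgrasser et al. (2024) pointed out that old data are normally kept. For linear regression on accumulating data, they proved that the excess test error never exceeds $\pi^2/6$ times that of the first model. Their conclusion has since been extended to exponential families (Dey & Donoho, 2024) and to smooth maximum likelihood (Barzilai & Shamir, 2025).

Their experiments were less uniform than their theorem. Under accumulation, language models improved, a diffusion model stayed roughly level for eight generations, and variational autoencoders slowly worsened. Martínez et al. (2023) had earlier watched a diffusion model decay into noise on accumulating data. Gerstgrasser et al. left the reasons for these differences open. They also asked which factors produce which kind of collapse, and whether the schedule of synthetic data matters.

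The known failures of accumulation come from a purpose-built irregular family, a sampling temperature, or a fixed smoothing bandwidth (see Appendix A). One might therefore expect any smooth model that is trained to optimality and sampled faithfully to be safe. We show that this is false for diffusion models.

The reason is that a diffusion model minimizes an upper bound on its negative log-likelihood. It learns many denoisers at once, and with a restricted architecture these need not all describe one distribution. We show that this inconsistency raises the entropy of the data in every generation. Sampling errors have random signs, so accumulation adds their squares with weights $1/n^2$. The entropy increments share one sign and have weights $1/n$. The test error can then stay bounded only if the models approach laws for which the architecture is exactly consistent, and there are very few such laws.

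Section 2 proves this for masked diffusion with nonlinear networks of any depth and width. Section 3 treats linear score-based diffusion, where we obtain a necessary and sufficient condition on the architecture and rates of collapse. Proofs are in Appendix B.

## 2 Accumulating Data Does Not Avoid Model Collapse in Deep Masked Diffusion Models

### 2.1 Notation and Preliminaries

**Data Accumulation.** Fix any positive integers $T_1,T_2,\dots$ and put
$$N_n=T_1+\dots+T_n,\qquad \gamma_n=T_{n+1}/N_{n+1}.$$
The first pool consists of $T_1$ arbitrary real points in $\mathbb R^d$. The model $q_n$ is trained on the $n$th pool, and $T_{n+1}$ independent samples from $q_n$ are then added to it. In the *infinite-sample* version, the $n$th pool is the mixture $(T_1p^*+\sum_{j<n}T_{j+1}q_j)/N_n$, where $p^*$ is the real distribution.

**The Model.** A *task* $a=(i,A)$, with $i\notin A\subset\{1,\dots,d\}$, asks for the coordinate $x_i$ given the revealed coordinates $x_A$. A *network* is a continuous function $f_\theta(a,x_A)$, with $\theta$ in a compact subset of $\mathbb R^k$, such that for some $\kappa$
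$$|f_\theta(a,x_A)|\le\kappa(1+|x_A|),\qquad |f_\theta(a,x_A)-f_{\theta'}(a,x_A)|\le\kappa|\theta-\theta'|(1+|x_A|).\tag{1}$$
Every multilayer perceptron or convolutional network with Lipschitz activations and bounded weights qualifies.

Each task also has a learned noise variance $v_a\ge v_{\min}>0$. The floor ensures that an optimum exists and may be arbitrarily small. The variances may be tied according to any partition of the tasks. Write $\vartheta=(\theta,v)$.

An order $\sigma$ of the coordinates determines $d$ tasks, and we write $a\in\sigma$ for these. Let $\pi$ be a distribution that gives every order positive probability, and let $w_a=\pi(a\in\sigma)$. The sampler draws $\sigma\sim\pi$ and reveals one coordinate at a time:
$$q_{\vartheta,\sigma}(x)=\prod_{a=(i,A)\in\sigma}\mathcal N\big(x_i;f_\theta(a,x_A),v_a\big),\qquad q_\vartheta=\mathbb E_\sigma\, q_{\vartheta,\sigma}.$$

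**Training.** The loss is
$$\ell_\vartheta(x)=-\mathbb E_\sigma\log q_{\vartheta,\sigma}(x)=\sum_a w_a\left[\frac{(x_i-f_\theta(a,x_A))^2}{2v_a}+\frac12\log(2\pi v_a)\right]\ \ge\ -\log q_\vartheta(x).$$
For uniform orders this is the variational objective of masked diffusion (Uria et al., 2014; Hoogeboom et al., 2022), with the regression model $y=f(x)+\text{noise}$ as output layer.

Let $L_n(\vartheta)$ be the average loss on the $n$th pool and let $\vartheta_n$ be any measurably chosen global minimizer. Put $F_n=L_n(\vartheta_n)$, $q_n=q_{\vartheta_n}$ and $q_{n,\sigma}=q_{\vartheta_n,\sigma}$. If $m_a$ is the mean squared training residual of task $a$, the variance fitted to a tied class $\mathcal C$ is
$$\max\Big\{v_{\min},\ \sum_{a\in\mathcal C}w_am_a\Big/\sum_{a\in\mathcal C}w_a\Big\}.\tag{2}$$

**Architectures.** A network is *bounded* if $|f_\theta|\le B$ for some $B$, as happens when predictions are clipped to the pixel range. It is *equivariant* if the following hold:

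- the coordinates are the pixels of a periodic $D\times D$ image, and orders are uniform;
- shifting the task and the input together leaves $f_\theta$ unchanged;
- shifted tasks share a variance.

It has *radius* $r$ if the prediction at a pixel depends only on pixels in the surrounding $(2r+1)\times(2r+1)$ square.

**Test Error.** We assume that $p^*$ has finite second moments and set $E_{\rm test}(q)=\mathbb E_{p^*}[-\log q]$. *White noise* is any law with i.i.d. Gaussian coordinates, and $E_{\rm white}$ is the infimum of the test error over such laws. Differential entropy is denoted by $h$.

### 2.2 Almost Sure Collapse Under Accumulating Data

The starting point is that samples carry at least as much entropy as the training loss, including all of its variational slack.

**Lemma 1.** *For every $n$, the fitted model satisfies $h(q_n)\ge\frac12\sum_aw_a\log(2\pi e\,v_a)\ge F_n$.*

**Theorem 2.** *For every real dataset, schedule and network, almost surely one of the following holds.*

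1. *$\sup_nE_{\rm test}(q_n)=\infty$.*
2. *The sequence $\vartheta_n$ is bounded. For each limit point $\vartheta=(\theta,v)$, the law $q_\vartheta$ is Gaussian and $f_\theta(a,x_A)=\mathbb E_{q_\vartheta}[x_i\mid x_A]$ for every task. Along a subsequence with $\vartheta_n\to\vartheta$, we have ${\rm KL}(q_n\|q_\vartheta)\to0$ and $E_{\rm test}(q_n)\to E_{\rm test}(q_\vartheta)$.*

The first alternative is what accumulation was meant to rule out. In the second, every nonlinear feature that the network had learned is erased. Common architectures lose the linear correlations too.

**Corollary 3.** *In the second alternative, every limit law has the following properties.*

*(a) If the network is bounded, the coordinates are independent.*

*(b) The coordinates split into independent blocks, and the block of $i$ contains only $i$ and coordinates on which some prediction at $i$ depends.*

*(c) If the network is equivariant, and is either bounded or of radius $r<D/4$, the law is white noise.*

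*Under the hypothesis of (c), therefore, $\limsup_nE_{\rm test}(q_n)\ge E_{\rm white}$ almost surely.*

For bounded equivariant networks, no alternative is needed.

**Theorem 4.** *Let the network be bounded and equivariant. For every real dataset and schedule, almost surely,*
$$\inf_{g\ \text{white noise}}{\rm KL}(q_n\|g)\to0\qquad\text{and}\qquad\liminf_nE_{\rm test}(q_n)\ge E_{\rm white}.$$

These results also hold in the infinite-sample version, by the same proofs without the martingale terms. Sampling error is therefore not the cause. The next proposition shows that neither a poor first model nor the network alone is the cause.

**Proposition 5.** *(a) Let the real data be i.i.d. from a shift-invariant law $p^*=\mathcal N(0,\Sigma^*)$ with $\Sigma^*\succ0$, and let $\eta>0$. There are a bounded equivariant network and a floor $v_{\min}$ for which ${\rm KL}(p^*\|q_1)\le\eta$ with probability tending to one as $T_1\to\infty$. Yet for every schedule, almost surely,*
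$$\liminf_n{\rm KL}(p^*\|q_n)\ge\frac d2\log\frac{{\rm tr}\,\Sigma^*}{d}-\frac12\log\det\Sigma^*.$$

*(b) If any network is instead trained and sampled in one fixed order, then $q_n=q_1$ for all $n$ in the infinite-sample version.*

Part (b) is the familiar stationarity of maximum likelihood. Part (a) shows that no analogue of the factor $\pi^2/6$ exists for these models.

The mechanism is as follows. Up to sampling error, the training loss is at least the average entropy of the batches in the pool. It is strictly larger when different orders generate different laws, because these laws cannot all fit the pool. By Lemma 1 the next batch inherits this excess as entropy, and it enters the pool with weight $\gamma_n$. Every schedule has $\sum\gamma_n=\infty$. So either the entropy diverges or the orders come to agree.

## 3 Accumulating Data Stabilizes Linear Score-Based Diffusion Only for Jordan Algebras

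### 3.1 Notation and Preliminaries

**The Model.** An *architecture* is a linear space $\mathcal V$ of symmetric $d\times d$ matrices that contains $I$. Matrices carry the Frobenius inner product, and $\Pi$ is the orthogonal projection onto $\mathcal V$. The main example is $\mathcal V_r$, the convolutions of a periodic $D\times D$ image with symmetric kernels supported in $[-r,r]^2$. We always take $1\le r<D/4$.

At noise level $t>0$ the model sees $x+\sqrt t\,z$ with $z\sim\mathcal N(0,I)$, and it uses the score $y\mapsto-K_ty$ with $K_t\in\mathcal V$. If the pool has second moment matrix $\Sigma\succ0$, denoising score matching gives
$$K_t=\arg\min_{K\in\mathcal V}\big[{\rm tr}(K(\Sigma+tI)K)-2\,{\rm tr}K\big]=(M+t)^{-1}I.\tag{3}$$
Here $M:K\mapsto\Pi(K\Sigma)$ is a positive definite self-adjoint operator on $\mathcal V$. The minimum value is $-{\rm tr}K_t$.

**Synthetic Data Generation.** We consider both standard samplers (Song et al., 2021). They start from $\mathcal N(0,t_{\max}I)$ with $t_{\max}\to\infty$ and run down to $t=0$ without discretization. As $t$ decreases by $dt$, the probability flow ODE moves $x$ by $-\frac12K_tx\,dt$. The reverse SDE moves it by $-K_tx\,dt$ plus Brownian noise.

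Let $\dot P_t=-\alpha P_tK_t$ and $P_0=I$, with $\alpha=\frac12$ for the ODE and $\alpha=1$ for the SDE. Then $P_tx_t$ has no drift. The output is therefore $\mathcal N(0,\Phi(\Sigma))$, where
$$\Phi_{\rm ODE}(\Sigma)=\lim_{t\to\infty}tP_tP_t^\top,\qquad\Phi_{\rm SDE}(\Sigma)=\int_0^\infty P_tP_t^\top\,dt.$$
If $K_t=(C+tI)^{-1}$ is the true score matrix of $\mathcal N(0,C)$, then $P_t=C^\alpha(C+tI)^{-\alpha}$ and both samplers return $C$.

Unless stated otherwise, every batch has $T$ points, as in Gerstgrasser et al. (2024). We assume that the second moment matrices $\Sigma_1$ of the real data and $\Sigma^*$ of $p^*$ are positive definite. Then
$$q_n=\mathcal N(0,C_n),\qquad C_n=\Phi(\Sigma_n),\qquad\Sigma_{n+1}=\Sigma_n+\frac{C_n-\Sigma_n+\xi_n}{n+1},\tag{4}$$
where $\xi_n$ is the sampling error in the second moment of the new batch.

### 3.2 Precise Characterization of the Stable Architectures

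Let $\mathcal Z$ be the set of $C\succ0$ such that $(C+tI)^{-1}\in\mathcal V$ for all $t\ge0$. These are the covariances whose score the architecture represents exactly at every noise level. Expanding in $1/t$ shows that all powers of such a $C$ lie in $\mathcal V$.

Each sampler has its own entropy law. Define
$$U_{\rm ODE}(\Sigma)=\log\det\Sigma,\qquad U_{\rm SDE}(\Sigma)=\int_0^\infty\Big(\frac d{1+t}-{\rm tr}K_t\Big)dt.$$
Up to affine normalization, the first is the Gaussian entropy of the pool and the second is the optimal variational training loss.

**Lemma 6.** *For either sampler, $\Phi$ and $U$ are real-analytic on the positive definite cone, $\Phi\succ0$, and*
$$\psi(\Sigma):=\langle\nabla U(\Sigma),\Phi(\Sigma)-\Sigma\rangle\ge0.$$
*If $\psi(\Sigma)=0$, then $\Phi(\Sigma)\in\mathcal Z$.*

**Theorem 7.** *For every architecture, either sampler and every $T$, almost surely either $\sup_nE_{\rm test}(q_n)=\infty$, or the sequence $C_n$ is bounded and all its limit points lie in $\mathcal Z$. For $\mathcal V=\mathcal V_r$, the set $\mathcal Z$ consists of the positive multiples of $I$, and so $\limsup_nE_{\rm test}(q_n)\ge E_{\rm white}$ almost surely.*

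An architecture is a *Jordan algebra* if $K\in\mathcal V$ implies $K^2\in\mathcal V$. Examples are all symmetric matrices, the block-diagonal ones, and symmetric convolutions with unrestricted kernels.

**Theorem 8.** *For either sampler, the following dichotomy holds.*

*(a) If $\mathcal V$ is a Jordan algebra, then for every real dataset*
$$\mathbb E\sup_n\|C_n-C_1\|^2\le4\|C_1\|^2\left[\exp\left(\frac{d+1}{T}\Big(\frac{\pi^2}{6}-1\Big)\right)-1\right].$$

*(b) If it is not, then for Lebesgue-almost every $\Sigma^*\succ0$ there is $c>0$ such that, with real data i.i.d. from $p^*$,*
$$\mathbb P\Big(\limsup_n{\rm KL}(q_1\|q_n)\ge c\Big)\to1\quad\text{as }T\to\infty.$$

Thus enough real data keeps all later models close to the first one exactly when the architecture is a Jordan algebra. The unconstrained linear model is one, so an analysis of that model cannot detect the failure.

### 3.3 The Speed of Collapse

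The last theorem shows that the white noise alternative does occur, and how quickly. Define
$$J(C)=\log\frac{{\rm tr}\,C}{d}-\frac1d\log\det C,\qquad\tau_n=1+\sum_{j<n}\gamma_j.$$
The quantity $\frac d2J(C)$ is the KL divergence from $\mathcal N(0,C)$ to the nearest white noise.

**Theorem 9.** *Consider $\mathcal V_r$, the ODE sampler and the infinite-sample version with any schedule. Let $\Sigma^*\in\mathcal V_r$, with $J(\Sigma^*)$ positive and sufficiently small. Then $C_n$ converges to a positive multiple of $I$, and there are $c,c'>0$ such that*
$$c\,\tau_n^{-1}\le J(C_n)\le c'\,\tau_n^{-1/r}\qquad\text{for all }n.$$

For $3\times3$ kernels and equal batches, the remaining correlation structure thus decays at the exact rate $1/\log n$. Eight generations advance $\tau_n$ by less than $1.72$, so a nearly flat curve over such a run is compatible with eventual collapse. If the pool grows by a fixed factor per generation, as in Martínez et al. (2023), the rate is polynomial in $n$.

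## 4 Discussion

Accumulation controls sampling error. It does not control a training and sampling procedure that fails to reproduce its own output. Maximum likelihood reproduces its output for any model class, whereas diffusion training needs the architecture to cooperate. This gives a structural reason for autoregressive and diffusion models to behave differently in the same loop. Our two alternatives also match two of the meanings of collapse listed by Gerstgrasser et al. (2024): unbounded test error and collapse to uniformity.

The results have three limits.

- Section 2 needs output noise whose variance does not depend on the revealed values. It does not cover softmax outputs or input-dependent variances.
- Section 3 needs linear scores. Nonlinear score networks and variational autoencoders remain open.
- No fresh real data arrive, and the conclusions are asymptotic. A very accurate architecture may take extremely long to collapse. We have run no experiments and do not claim that this mechanism dominates in any published one.

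## References

- Alemohammad, S., et al. (2023). Self-consuming generative models go MAD. arXiv:2307.01850.
- Arnold, B., Castillo, E., Sarabia, J. M. (1999). *Conditional Specification of Statistical Models.* Springer.
- Barzilai, D., Shamir, O. (2025). When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.
- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B* 36.
- Braverman, M., et al. (2020). Calibration, entropy rates, and memory in language models. *ICML.*
- Cui, H., Pehlevan, C., Lu, Y. M. (2025). A solvable model of learning generative diffusion: theory and insights. arXiv:2501.03937.
- Dey, A., Donoho, D. (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812.
- Gerstgrasser, M., et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.
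- Han, Z. (2026). Sampler drift and learning error in self-distilled masked diffusion language models. arXiv:2611.39463.
- Hardt, M. (2026). Retraining seeks stable signals. arXiv:2607.15623.
- Hoogeboom, E., et al. (2022). Autoregressive diffusion models. *ICLR.*
- Kamb, M., Ganguli, S. (2024). An analytic theory of creativity in convolutional diffusion models. arXiv:2412.20292.
- Kazdan, J., et al. (2024). Collapse or thrive? Perils and promises of synthetic data in a self-generating world. arXiv:2410.16713.
- Khelifa, N. B., Turner, R. E., Venkataramanan, R. (2026a). Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601.
- Khelifa, N. B., Turner, R. E., Venkataramanan, R. (2026b). Recursively trained diffusion models: Limiting collapse distribution and spectral characterization. arXiv:2606.13796.
- Lai, C.-H., et al. (2023). FP-Diffusion: Improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML.*
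- Marchi, M., Soatto, S., Chaudhari, P., Tabuada, P. (2024). Heat death of generative models in closed-loop learning. arXiv:2404.02325.
- Martínez, G., et al. (2023). Combining generative artificial intelligence (AI) and the Internet: Heading towards evolution or degradation? arXiv:2303.01255.
- Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics.*
- Seely, J. (1971). Quadratic subspaces and completeness. *Ann. Math. Statist.* 42.
- Shumailov, I., et al. (2023). The curse of recursion: Training on generated data makes models forget. arXiv:2305.17493.
- Song, Y., et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR.*
- Uria, B., Murray, I., Larochelle, H. (2014). A deep and tractable density estimator. *ICML.*
- Wang, B., Pehlevan, C. (2025). An analytical theory of spectral bias in the learning dynamics of diffusion models. arXiv:2503.03206.
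- Wang, K., Niu, H., Li, D. (2026). Can generative artificial intelligence survive data contamination? arXiv:2602.16065.

## Appendix A. Prior and Related Work

**Stability Under Accumulation.** Besides the works cited in Section 1, Kazdan et al. (2024) prove stability for Gaussian estimation. Hardt (2026) analyzes population cross-entropy minimization on an accumulating pool, which is the closest relative of Proposition 5(b). Wang, Niu & Li (2026) give guarantees for general generators when fresh real data keep arriving.

**Collapse Under Accumulation.** Barzilai & Shamir (2025) construct irregular families on which maximum likelihood collapses. Marchi et al. (2024) obtain degeneration from a sampling temperature, and Kazdan et al. (2024) obtain it for kernel density estimates with fixed bandwidth. Our theorems use unmodified samplers and hold almost surely over whole classes of ordinary architectures.

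**Recursively Trained Diffusion Models.** These are the closest works. Khelifa et al. (2026a) bound the accumulated divergence in terms of given score errors, with a fixed share of fresh data. Khelifa et al. (2026b) identify the limit produced by stopping the sampler at a positive noise level, which tends to a Gaussian as the fresh share vanishes. Han (2026) studies the drift caused by unmasking several tokens at once. Cui et al. (2025) show how the bias of a shallow autoencoder compounds on retraining. To our knowledge, no earlier result determines the long-run behavior of optimally trained, exactly sampled diffusion models on accumulating data, or classifies the stable architectures.

**Ideas Used Here.** Lai et al. (2023) observed that learned scores are inconsistent across noise levels. Kamb & Ganguli (2024) showed that locality makes a diffusion model depart from its training law. Wang & Pehlevan (2025) use linear and convolutional denoisers as a solvable model. Braverman et al. (2020) compare the entropy of samples with the log loss.

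Gaussian characterizations through conditionals are classical (Besag, 1974; Arnold et al., 1999), as is the role of Jordan algebras in covariance estimation (Seely, 1971). Our convergence arguments follow the almost-supermartingale method of Robbins & Siegmund (1971), and the overall scheme is that of an H-theorem under repeated coarse-graining.

## Appendix B. Proofs of Mathematical Results

The letters $c,c'$ denote positive constants that may change from line to line.

### B.1 Three Lemmas on Masked Diffusion

Let $\bar v_n$ be the largest variance in $\vartheta_n$, and let $s_n^2$ be the average of $|x|^2/d$ over the $n$th pool. Put
$$\varepsilon=\frac1{3(k+2)},\qquad\Omega=\Big\{\sup_n\bar v_n/N_n^\varepsilon<\infty\Big\}.$$
Number the data $x^1,x^2,\dots$ in order of arrival. For $m>T_1$, let $j(m)$ be the generation that produced $x^m$, so that $N_{j(m)}<m$.

**Lemma 10.** *Almost surely on $\Omega$,*
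$$\sup_\vartheta\Big|\sum_{T_1<m\le N_n}\big(\ell_\vartheta(x^m)-\mathbb E_{q_{j(m)}}\ell_\vartheta\big)\Big|=O(N_n^{1-\varepsilon}).$$

*Proof.* The logarithmic terms cancel and $1/v_a\le1/v_{\min}$. It therefore suffices to treat $g_\theta(x)=(x_i-f_\theta(a,x_A))^2$ for one task. By (1), both $g_\theta(x)$ and its Lipschitz constant in $\theta$ are at most $c(1+|x|^2)$. By (1) and induction along the order, a sample from $q_j$ built from standard normal noise $z$ satisfies $1+|x|^2\le c\bar v_j(1+|z|^2)$.

Fix an integer $\Gamma$ and define the martingale differences
$$\zeta_m(\theta)=\mathbf 1\{\bar v_{j(m)}\le\Gamma m^\varepsilon\}\big(g_\theta(x^m)-\mathbb E_{q_{j(m)}}g_\theta\big).$$
Then $\mathbb E\zeta_m(\theta)^2\le c\Gamma^2m^{2\varepsilon}$, and the Lipschitz constant of $\zeta_m$ has mean at most $c\Gamma m^\varepsilon$. Take a $\rho$-net of the parameter set with at most $c\rho^{-k}$ points. Applying Doob's $L^2$ inequality at each point gives
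$$\mathbb E\max_{m\le N}\sup_\theta\Big|\sum_{T_1<l\le m}\zeta_l(\theta)\Big|\le c\Gamma\big(\rho^{-k/2}N^{1/2+\varepsilon}+\rho N^{1+\varepsilon}\big).$$
With $\rho=N^{-3\varepsilon}$ the right side is at most $c\Gamma N^{1-2\varepsilon}$. By Markov's inequality and Borel–Cantelli along powers of two, the maximum is almost surely $O(N^{1-\varepsilon})$. On $\Omega$ there is a $\Gamma$ for which all the indicators equal one. ∎

**Lemma 11.** *$E_{\rm test}(q_n)\ge\frac12\log\bar v_n-c$.*

*Proof.* By (1) and (2), $\bar v_n\le c(1+s_n^2)$ and $m_a\le cv_a$. In the $L^2$ norm of the pool, every task satisfies $\|x_i\|\le\sqrt{m_a}+\kappa(1+\|x_A\|)$. Induction along any order $\sigma$ gives $1+s_n^2\le c\max_{a\in\sigma}v_a$. Hence
$$q_{n,\sigma}\le\prod_{a\in\sigma}(2\pi v_a)^{-1/2}\le c\,\bar v_n^{-1/2}$$
everywhere. The same bound holds for the mixture $q_n$. ∎

**Lemma 12.** *Almost surely on $\Omega$, either $\bar v_n\to\infty$, or $\bar v_n$ is bounded and ${\rm TV}(q_{n,\sigma},q_{n,\sigma'})\to0$ for all orders $\sigma,\sigma'$.*

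*Proof.* We assume Lemma 1, which is proved at the end of B.2. Put $\ell_0=\frac d2\log(2\pi v_{\min})$, so that $\ell_\vartheta\ge\ell_0$. Define
$$H_n=\frac1{N_n}\sum_{j<n}T_{j+1}h(q_j),$$
$$R_n(\vartheta)=\sum_{m\le T_1}\big(\ell_\vartheta(x^m)-\ell_0\big)+\sum_{j<n}T_{j+1}\,\mathbb E_\sigma{\rm KL}(q_j\|q_{\vartheta,\sigma}).$$
The numbers $R_n^*=\inf_\vartheta R_n(\vartheta)$ are nonnegative and nondecreasing in $n$.

We have $\mathbb E_{q_j}\ell_\vartheta=h(q_j)+\mathbb E_\sigma{\rm KL}(q_j\|q_{\vartheta,\sigma})$. Lemma 10 therefore gives $L_n(\vartheta)=H_n+R_n(\vartheta)/N_n+O(N_n^{-\varepsilon})$, uniformly in $\vartheta$. Consequently
$$F_n=H_n+\frac{R_n^*}{N_n}+O(N_n^{-\varepsilon}),\qquad\frac{R_n(\vartheta_n)}{N_n}=\frac{R_n^*}{N_n}+O(N_n^{-\varepsilon}).\tag{5}$$
By Lemma 1,
$$H_{n+1}-H_n=\gamma_n\big(h(q_n)-H_n\big)\ge\gamma_n\frac{R_n^*}{N_n}-O(\gamma_nN_n^{-\varepsilon}).$$
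The inequality $(1-\gamma)^\varepsilon\le1-\varepsilon\gamma$ gives $\varepsilon\gamma_nN_n^{-\varepsilon}\le N_n^{-\varepsilon}-N_{n+1}^{-\varepsilon}$. So the error terms are summable, and $H_n$ has a limit in $(-\infty,\infty]$.

If the limit is infinite, then $F_n\to\infty$ by (5), and $\bar v_n\to\infty$ by Lemma 1.

If it is finite, then $\sum_n\gamma_nR_n^*/N_n<\infty$. Since $\gamma_m/N_m=1/N_m-1/N_{m+1}$ and $R_m^*$ is nondecreasing,
$$\frac{R_n^*}{N_n}\le\sum_{m\ge n}\gamma_m\frac{R_m^*}{N_m}\to0.$$
By (5), $F_n$ is bounded and $R_n(\vartheta_n)/N_n\to0$. Because $F_n\ge\frac12\sum_aw_a\log(2\pi v_a)$ and every $w_a$ is positive, $\bar v_n$ is bounded.

Let $\bar q_n=\sum_{j<n}T_{j+1}q_j/(N_n-T_1)$. By convexity,
$$\mathbb E_\sigma{\rm KL}(\bar q_n\|q_{n,\sigma})\le\frac{R_n(\vartheta_n)}{N_n-T_1}\to0.$$
Every order has positive probability, so Pinsker's inequality and the triangle inequality finish the proof. ∎

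### B.2 Proofs for Section 2

*Proof of Theorem 2.* Suppose that the test error is bounded. By Lemma 11, $\bar v_n$ is bounded, so $\Omega$ holds and we are in the second case of Lemma 12. Take a subsequence with $\vartheta_n\to\vartheta$. By (1),
$$|\log q_{n,\sigma}(x)-\log q_{\vartheta,\sigma}(x)|\le o(1)(1+|x|^2)$$
for each $\sigma$, and the same bound follows for the mixtures. The second moments of the $q_{n,\sigma}$ are bounded. Hence the test errors converge, ${\rm KL}(q_n\|q_\vartheta)\to0$, and ${\rm KL}(q_{n,\sigma}\|q_{\vartheta,\sigma})\to0$. By Lemma 12, the continuous densities $q_{\vartheta,\sigma}$ all equal $q_\vartheta$.

Let $a_i$ be the task of predicting $x_i$ from all other coordinates. An order that ends with $i$ shows that $\log q_\vartheta(x)+x_i^2/(2v_{a_i})$ is affine in $x_i$. Thus $\log q_\vartheta(x)+\sum_ix_i^2/(2v_{a_i})$ is affine in each coordinate separately, and so it is a polynomial. By (1) it is $O(1+|x|^2)$, so its degree is at most two. Being a probability density, $q_\vartheta$ is a nondegenerate Gaussian. Finally, any order that contains the task $(i,A)$ exhibits $f_\theta(a,x_A)$ as the conditional mean of $x_i$ given $x_A$. ∎

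*Proof of Corollary 3.* (a) Gaussian conditional means are affine. A bounded affine function is constant, so all covariances between distinct coordinates vanish.

(b) Join two coordinates when their covariance is nonzero. The connected components of this graph are independent. Let $i=i_0,i_1,\dots,i_m=j$ be a shortest path. The covariance matrix of these coordinates is tridiagonal, with nonzero entries beside the diagonal. The $(0,m)$ entry of its inverse is, up to sign, the product of the superdiagonal entries divided by the determinant, and so it is nonzero. Hence the regression of $x_i$ on $x_{i_1},\dots,x_{i_m}$ depends on $x_j$. By Theorem 2 this regression is a prediction of the network.

(c) The law is shift-invariant, so the bounded case follows from (a). In the other case, the component of the origin is a subgroup of $\mathbb Z_D^2$, and by (b) it lies in $[-r,r]^2$. A nontrivial subgroup of $\mathbb Z_D$ contains an element at distance at least $D/3$ from zero. Both coordinate projections of the component are therefore trivial. ∎

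*Proof of Theorem 4.* Each tied class is a union of shift orbits, so it gives equal weight to every pixel. By (2) and Minkowski's inequality, every variance in $\vartheta_n$ satisfies
$$|\sqrt{v_a}-s_n|\le B+\sqrt{v_{\min}}.\tag{6}$$
Hence $\mathbb E_{q_n}x_i^2\le B^2+\bar v_n\le(1+\varepsilon)s_n^2+c$. With this $c$, put $Y_n=s_n^2+c/\varepsilon$. Conditionally on the $n$th pool,
$$\mathbb EY_{n+1}\le(1+\varepsilon\gamma_n)Y_n\le(N_{n+1}/N_n)^\varepsilon\,Y_n.$$
So $Y_n/N_n^\varepsilon$ is a nonnegative supermartingale and is almost surely bounded. By (6), $\Omega$ has probability one, and Lemma 12 applies.

If $\bar v_n$ is bounded, the proofs of Theorem 2 and Corollary 3(c) give both claims. If $\bar v_n\to\infty$, then $E_{\rm test}(q_n)\to\infty$ by Lemma 11. Moreover, (6) gives $s_n\to\infty$ and $v_a/s_n^2\to1$. The chain rule then yields
$${\rm KL}\big(q_{n,\sigma}\|\mathcal N(0,s_n^2I)\big)\le\frac12\sum_{a\in\sigma}\Big(\frac{v_a+B^2}{s_n^2}-1-\log\frac{v_a}{s_n^2}\Big)\to0.$$
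By convexity the same holds for $q_n$. ∎

*Proof of Proposition 5.* (a) Let $f_\theta(a,x_A)$ be $\theta_a\cdot x_A$ clipped to $[-B,B]$, with weights and variances shared along shift orbits. Let $\theta$ range over a ball that contains the true regression coefficients. Let $v_{\min}$ be at most every true conditional variance.

At the true parameters, $\mathbb E_{p^*}\ell_\vartheta\to h(p^*)$ as $B\to\infty$, by dominated convergence. Fix $B$ so that the gap is below $\eta/2$. The uniform law of large numbers, applied to the functions $g_\theta$ of Lemma 10, gives $\sup_\vartheta|L_1(\vartheta)-\mathbb E_{p^*}\ell_\vartheta|\to0$ in probability as $T_1\to\infty$. Since ${\rm KL}(p^*\|q_1)\le\mathbb E_{p^*}\ell_{\vartheta_1}-h(p^*)$, the first claim follows. The second is Theorem 4.

(b) Here $L_{n+1}(\vartheta)=(1-\gamma_n)L_n(\vartheta)+\gamma_n\big(h(q_n)+{\rm KL}(q_n\|q_\vartheta)\big)$. The parameter $\vartheta_n$ minimizes both terms. Every minimizer must therefore do so too, which forces $q_{n+1}=q_n$. ∎

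It remains to prove the inequality on which this section rests.

*Proof of Lemma 1.* The entropy of a Gaussian does not depend on its mean. The chain rule therefore gives $h(q_{n,\sigma})=\frac12\sum_{a\in\sigma}\log(2\pi ev_a)$, whatever the network. Concavity of entropy gives the first inequality. By (2), $\sum_aw_am_a/v_a\le\sum_aw_a$, which is the second. ∎

### B.3 Proofs for Section 3

We identify a symmetric convolution with its Fourier multiplier on the $D\times D$ frequency grid. Then $\mathcal V_r$ consists of the real even trigonometric polynomials of degree at most $r$ in each variable.

**Lemma 13.** *If $g$ is a nonconstant real function on the grid, then $g^l\notin\mathcal V_r$ for some $1\le l\le r+1$.*

*Proof.* If $g\notin\mathcal V_r$, take $l=1$. Otherwise let $m\in[1,r]$ be the larger of its two degrees, and take $l=\lfloor r/m\rfloor+1$. The larger degree of $g^l$ is exactly $lm\in(r,2r]$. Since $D>4r$, a trigonometric polynomial with both degrees at most $2r$ is determined by its values on the grid. Hence $g^l\notin\mathcal V_r$. ∎

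*Proof of Lemma 6.* **Regularity.** By (3),
$$K_t-\frac I{1+t}=\frac{(M+t)^{-1}(1-M)I}{1+t}=O\big((1+t)^{-2}\big),$$
uniformly for $\Sigma$ in a small complex neighborhood of any positive definite matrix. The matrix $Q_t=(1+t)^\alpha P_t$ solves $\dot Q_t=-\alpha Q_t\big(K_t-I/(1+t)\big)$, whose coefficient is integrable in $t$. So $Q_t$ is analytic in $\Sigma$, is bounded, and converges as $t\to\infty$, all locally uniformly. It follows that $\Phi$ and $U$ are well defined and analytic. We have $\Phi_{\rm SDE}\succ0$ because $P_0=I$, and $\Phi_{\rm ODE}\succ0$ by (7) below.

**The ODE.** Let $e_t=(\Sigma+tI)^{-1}-K_t$. Optimality in (3) gives ${\rm tr}(K_t(\Sigma+tI)K_t)={\rm tr}K_t$. Therefore
$${\rm tr}\big(e_t(\Sigma+tI)e_t\big)={\rm tr}(\Sigma+tI)^{-1}-{\rm tr}K_t.$$
By Liouville's formula, $\log\det(tP_tP_t^\top)=d\log t-\int_0^t{\rm tr}K_s\,ds$. Substituting and letting $t\to\infty$ gives
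$$\log\det\Phi(\Sigma)=\log\det\Sigma+\int_0^\infty{\rm tr}\big(e_t(\Sigma+tI)e_t\big)\,dt.\tag{7}$$
Hence $\psi={\rm tr}(\Sigma^{-1}\Phi)-d\ge\log\det(\Sigma^{-1}\Phi)\ge0$. Equality forces $e_t\equiv0$, and then $\Phi(\Sigma)=\Sigma\in\mathcal Z$.

**The SDE.** Since $-{\rm tr}K_t$ is the minimum in (3), the envelope theorem gives $\nabla U=G:=\int_0^\infty K_t^2\,dt$. The operator $\int_0^\infty M(M+t)^{-2}dt$ is the identity on $\mathcal V$, so
$$\langle G,\Sigma\rangle=\int_0^\infty\langle I,M(M+t)^{-2}I\rangle\,dt=d.$$
Put $C=\Phi(\Sigma)$. We have $\int_0^\infty P_tK_t\,dt=-\int_0^\infty\dot P_t\,dt=I$. Expanding the square gives
$$\int_0^\infty\big\|K_tC^{1/2}-P_t^\top C^{-1/2}\big\|^2dt=\langle G,C\rangle-2d+d=\psi(\Sigma).$$
Thus $\psi\ge0$, and equality forces $P_t=CK_t$ for all $t$. In that case $K_0=C^{-1}$ and $\dot K_t=-K_t^2$. So $K_t=(C+tI)^{-1}$, and $C\in\mathcal Z$. ∎

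*Proof of Theorem 7.* Given the past, $\xi_n$ has mean zero and
$$\mathbb E\|\xi_n\|^2=\frac{({\rm tr}\,C_n)^2+\|C_n\|^2}{T}\le\frac{(d+1)\|C_n\|^2}{T}.\tag{8}$$
Work on the event that
$$E_{\rm test}(q_n)=\tfrac12{\rm tr}(C_n^{-1}\Sigma^*)+\tfrac12\log\det(2\pi C_n)$$
is bounded. There $C_n$ stays in a compact subset of the positive definite cone.

We use two standard facts. A martingale converges almost surely on the event that its conditional variances are summable. A nonnegative adapted series converges almost surely on the event that its conditional means are summable. By (8), both $\sum\xi_n/(n+1)$ and $\sum\|\xi_n\|^2/(n+1)^2$ converge.

Kronecker's lemma now gives $\Sigma_n-\frac1n\sum_{j<n}C_j\to0$. Each $\Sigma_n$ is positive definite, so the whole sequence lies in a compact convex subset of the cone. Taylor's theorem on this set gives
$$U(\Sigma_{n+1})-U(\Sigma_n)=\frac{\psi(\Sigma_n)}{n+1}+\frac{\langle\nabla U(\Sigma_n),\xi_n\rangle}{n+1}+O\Big(\frac{1+\|\xi_n\|^2}{(n+1)^2}\Big).$$
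The last two terms have convergent sums, and $U(\Sigma_n)$ is bounded. Hence $\sum\psi(\Sigma_n)/(n+1)<\infty$.

By (4), $\|\Sigma_m-\Sigma_n\|\le c\beta+o(1)$ uniformly over $n\le m\le(1+\beta)n$. Suppose that $\psi(\Sigma_n)\ge2\delta>0$ infinitely often. For small $\beta$, uniform continuity gives $\psi\ge\delta$ throughout the corresponding windows. Each window contributes at least $\delta\log(1+\beta)-o(1)$ to the convergent series, a contradiction.

So $\psi(\Sigma_n)\to0$, and by Lemma 6 every limit point of $C_n$ lies in $\mathcal Z$. All powers of an element of $\mathcal Z$ lie in $\mathcal V$, so Lemma 13 gives the claim about $\mathcal V_r$. ∎

*Proof of Theorem 8.* (a) By polarization, $\mathcal V$ is closed under $(K,K')\mapsto KK'+K'K$. It therefore contains all polynomials in each of its elements, including inverses and spectral projections. Each spectral projection $E$ of $\Pi\Sigma$ satisfies $\langle E,\Pi\Sigma\rangle=\langle E,\Sigma\rangle>0$, so $\Pi\Sigma\succ0$.

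For $K\in\mathcal V$ we have $\langle K^2,\Sigma\rangle=\langle K^2,\Pi\Sigma\rangle$. Thus (3) is solved by $K_t=(\Pi\Sigma+tI)^{-1}$, and $\Phi(\Sigma)=\Pi\Sigma$. Projecting (4) gives $C_{n+1}=C_n+\Pi\xi_n/(n+1)$, so $C_n$ is a martingale. By (8),
$$\mathbb E\|C_n\|^2\le\|C_1\|^2\prod_{j\ge2}\Big(1+\frac{d+1}{Tj^2}\Big).$$
Since $\mathbb E\|C_n-C_1\|^2=\mathbb E\|C_n\|^2-\|C_1\|^2$, Doob's inequality gives the bound.

(b) Choose $W\in\mathcal V$ with $W^2\notin\mathcal V$. For $\Sigma=I+sW$, expanding (3) gives
$$K_t=(\Sigma+tI)^{-1}+O\big(s^2(1+t)^{-3}\big).$$
The exact score returns $\Sigma$. Gronwall's inequality, applied to $Q_t$ from the proof of Lemma 6, therefore yields $\Phi(\Sigma)=I+sW+O(s^2)$. Hence $(\Phi(\Sigma)-I)^2\notin\mathcal V$ for small $s\ne0$.

The analytic map $\Sigma\mapsto(1-\Pi)\big[(\Phi(\Sigma)-I)^2\big]$ is thus not identically zero, and its zero set has measure zero. For $\Sigma^*$ outside this set, $\Phi(\Sigma^*)$ lies outside the closed set $\{C:(C-I)^2\in\mathcal V\}$, which contains $\mathcal Z$. So there is $c>0$ such that ${\rm KL}(\mathcal N(0,C')\|\mathcal N(0,C))\ge c$ for all $C\in\mathcal Z$ and all $C'$ near $\Phi(\Sigma^*)$.

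As $T\to\infty$, $C_1\to\Phi(\Sigma^*)$ in probability. In the second alternative of Theorem 7 this proves the claim. In the first, $C_n$ leaves every compact subset of the cone, so ${\rm KL}(q_1\|q_n)$ is unbounded. ∎

*Proof of Theorem 9.* All the matrices involved are convolutions. Write $\langle\cdot\rangle$ for the average over frequencies and $\|\cdot\|$ for the corresponding $L^2$ norm. Implied constants depend only on $D$ and $r$.

**One step.** Since $\Phi(\lambda\Sigma)=\lambda\Phi(\Sigma)$ for $\lambda>0$, we may normalize the spectrum of the pool to $S=1+\phi$ with $\langle\phi\rangle=0$. Suppose that $\delta=\|\phi\|$ is small, so that $J(S)\asymp\delta^2$. Put
$$e_t=\frac1{S+t}-K_t,\qquad u=\int_0^\infty e_t\,dt,\qquad\eta^2=\int_0^\infty(1+t)\langle(S+t)e_t^2\rangle\,dt.$$
The model has spectrum $Se^u$. The next pool has spectrum $S'=S(1+\gamma y)$, where $y=e^u-1$.

The normal equations state that $(S+t)e_t$ is orthogonal to $\mathcal V_r$. Testing against $1$ and $K_t$ gives $\langle(S+t)e_t\rangle=0$ and $\langle e_t\rangle=\langle(S+t)e_t^2\rangle$. Together with Cauchy–Schwarz in $t$, these yield
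$$\langle\phi u\rangle=-\eta^2,\qquad0\le\langle u\rangle\le\eta^2,\qquad\|u\|^2\le(1+O(\delta))\eta^2.\tag{9}$$
Let $\phi^\perp=\phi-\Pi\phi$. Expanding (3) gives $e_t=-\phi^\perp/(1+t)^2+O(\delta^2(1+t)^{-3})$. Hence
$$u=-\phi^\perp+O(\delta^2),\qquad\eta\le c(\|\phi^\perp\|+\delta^2).\tag{10}$$
By (9), $\langle Sy\rangle=O(\eta^2)$. A second-order expansion now gives
$$J(S')-J(S)=\log(1+\gamma\langle Sy\rangle)-\langle\log(1+\gamma y)\rangle=-\gamma\eta^2+\tfrac12\gamma^2\|u\|^2+O(\gamma\delta\eta^2).$$
For small $\delta$ and every $\gamma\in(0,1]$, it follows that
$$-2\gamma\eta^2\le J(S')-J(S)\le-\tfrac14\gamma\eta^2.\tag{11}$$
In particular, $J_n:=J(\Sigma_n)$ is nonincreasing, $\delta_n$ stays small, and $\sum\gamma_n\eta_n^2<\infty$. The increments of $\log{\rm tr}\,\Sigma_n$ are $O(\gamma_n\eta_n^2)$, so the trace has a finite positive limit.

**Upper bound.** Since $K_t\in\mathcal V_r$, we have $\eta^2\ge c\int_0^1\|(1-\Pi)(S+t)^{-1}\|^2dt$. Also,
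$$(1-\Pi)\frac1{S+t}=\sum_{l=1}^{r+1}\frac{(-1)^l(1-\Pi)\phi^l}{(1+t)^{l+1}}+O(\delta^{r+2}).$$
The functions $(1+t)^{-l-1}$ are linearly independent on $[0,1]$. Therefore
$$\eta\ge c\max_{l\le r+1}\|(1-\Pi)\phi^l\|-O(\delta^{r+2}).$$
By Lemma 13 and compactness of the unit sphere of mean-zero functions, the maximum is at least $c\delta^{r+1}$. So $\eta\ge c\delta^{r+1}$, and (11) gives $J_{n+1}\le J_n-c\gamma_nJ_n^{r+1}$. This implies $J_{n+1}^{-r}\ge J_n^{-r}+c\gamma_n$, and hence $J_n\le c'\tau_n^{-1/r}$.

**Lower bound.** By (10), the normalized update is $\phi'=\phi-\gamma\phi^\perp+O(\gamma\delta^2)$. Let $c_0$ be the constant in this error term. We claim that $\|\phi_n^\perp\|\le2c_0\delta_n^2$ for all $n$. This holds at $n=1$ because $\Sigma^*\in\mathcal V_r$. If it holds at $n$, then
$$\|\phi_{n+1}^\perp\|\le2c_0\delta_n^2(1-\gamma_n/2),\qquad\delta_{n+1}\ge\delta_n(1-3c_0\gamma_n\delta_n).$$
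These give the claim at $n+1$ once $12c_0\delta_n\le1$.

By (10), $\eta_n=O(\delta_n^2)$, and (11) gives $J_{n+1}\ge J_n-c\gamma_nJ_n^2$. Thus $J_{n+1}^{-1}\le J_n^{-1}+2c\gamma_n$. This yields $J_n\ge c/\tau_n$, with a constant that also depends on $J_1$.

**Conclusion.** By (9), $u_n=O(\delta_n^2)$, so $J(C_n)\asymp J_n$. Finally, $\prod_{j<n}(1-\gamma_j)=N_1/N_n\to0$, so $\tau_n\to\infty$. Hence $\delta_n\to0$, and $C_n$ converges to a positive multiple of $I$. ∎
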